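# THE SEPARABLE RECOURSE PROBLEM WITHOUT CONVEXITY: SHARP BOUNDS FOR THE DUALITY GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recourse problem that is separable across its $N$ stages has a dual problem in which the stages are coordinated by a martingale of prices. We determine how large the duality gap can be without convexity, for compact decision sets, $m$ almost sure inequality constraints and arbitrarily dependent observations. The gap is taken relative to the expected range of the cost, and the margin $s\ge2$ of strict feasibility is measured in units of the nonconvexity of a single stage.

For fixed $m\ge2$ and for $N\ge3$, the worst gap is of order $\min\{1,\sqrt N/s\}$. Under essentially complete recourse it is of order $\sqrt{\min\{N,\log s\}}/s$. If the directions of nonconvexity are restricted to a given set, both formulas hold with the square root replaced by one plus the value of a one-sided balancing game. We characterize the sets for which the deterministic order $1/s$ survives. For a storage problem with accept-or-reject decisions and state constraints, we obtain a bound independent of both the horizon and the number of resources.

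## 1. Introduction

At each stage $k=1,\dots,N$ of a sequential process, a decision $u_k\in R^{n_k}$ is taken, which incurs a cost and uses or supplies $m$ resources. The resource balance must be met almost surely (a.s.). Under convexity and suitable regularity, Rockafellar and Wets [1, §3A] showed that an optimal policy minimizes, at each stage, the cost plus the value of the resources at their conditionally expected prices. We ask how much is lost by such pricing when the decisions involve indivisibilities or other nonconvexities.

Let $\Xi$ be a Borel subset of a Euclidean space, with Borel field $\mathcal F$ and probability measure $\sigma$. Let $\mathcal F_1\subset\dots\subset\mathcal F_N=\mathcal F$ be sigma-fields containing the null sets, and write $E^k$ for conditional expectation given $\mathcal F_k$.

The decision set $U_k(\xi)$ is nonempty, compact and $\mathcal F_k$-measurable. The functions $f_{ik}(\xi,u_k)$, $i=0,\dots,m$, are $\mathcal F_k$-measurable in $\xi$ and continuous in $u_k$. On $U_k(\xi)$, $|f_{0k}|$ is bounded by a summable function and the other $|f_{ik}|$ by a constant. Omitting the argument $\xi$, we put

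$$F_k=(f_{1k},\dots,f_{mk}),\qquad f_0(u)=\sum_k f_{0k}(u_k),\qquad F(u)=\sum_kF_k(u_k).$$

A *policy* is a sequence of $\mathcal F_k$-measurable selections $u_k$ of $U_k$. It is *feasible* if $F(u)\le0$ a.s. The problem is:

**SP** Minimize $Ef_0(u)$ over all feasible policies.

Let $\ell_k(u_k,y)=f_{0k}(u_k)+y\cdot F_k(u_k)$, and let $g_k(y)$ be its minimum over $U_k$. Denote by $\mathcal Y$ the nonnegative cone of $L^1_m$, with $\|y\|=E|y|_1$. The dual problem of [1] is:

**SD** Maximize $G(y)=\sum_kEg_k(E^ky)$ over all $y\in\mathcal Y$.

The *reduced cost* of a decision is $r_k(u_k)=\ell_k(u_k,E^ky)-g_k(E^ky)\ge0$. By conditioning, every policy satisfies

$$Ef_0(u)-G(y)=E\sum_kr_k(u_k)-E\{y\cdot F(u)\}.\tag{1.1}$$

In particular, the *gap* $\inf\mathrm{SP}-\sup\mathrm{SD}$ is nonnegative. The pricing rule (sc) of [1] reads

$$r_k(u_k)=0\quad\text{for }k=1,\dots,N.\tag{1.2}$$

Three quantities enter our estimates. The first is the *margin* $s$: we assume throughout that some policy $\tilde u$ satisfies $F(\tilde u)\le-s\mathbf 1$ a.s., where $\mathbf 1=(1,\dots,1)$. The second is $\Omega=E\omega$, where $\omega$ is the maximum minus the minimum of $f_0$ over $U_1\times\dots\times U_N$. The pair $(\tilde u,0)$ shows that the gap is at most $\Omega$.

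The third describes the nonconvexity. Let $V\subset[-1,1]^m$ be compact and symmetric, with $0\in V$, and let $S_k(\xi)$ be the image of $U_k(\xi)$ under $(f_{0k},F_k)$. We say SP is *of type $V$* if, for all $k$ and $\xi$, each point of $\operatorname{conv}S_k(\xi)$ is componentwise at least as large as some convex combination of points of $S_k(\xi)$ whose $F_k$-parts differ pairwise by vectors in $V$.

Thus convex stages impose no condition, and a choice between two actions requires only that the difference of their resource vectors lie in $V$. Differences in cost are unrestricted. The inclusion $V\subset[-1,1]^m$ fixes the unit in which $s$ is measured, and we suppose $s\ge2$.

Let $D(\xi)$ be the set of $u\in U_1(\xi)\times\dots\times U_N(\xi)$ with $F(\xi,u)\le0$. As in [1], SP has *essentially complete recourse* if, for each $k$, the projection $D^k(\xi)$ of $D(\xi)$ on the first $k$ decisions is $\mathcal F_k$-measurable. In [1] this property makes the multipliers summable. Here, imposed on the nonconvex problem itself, it removes the horizon from the estimate of the gap.

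The estimate involves a one-sided form of the balancing games of Spencer [2] and Bárány [3]. In each round an opponent names $v\in V$, and the player adds $v$ or $-v$ to a running sum. The player finally pays $q(x)=\max_ix_i$, where $x$ is the sum. The value $h(L)$ of $L$ rounds is given by

$$w_0=q,\qquad w_j(x)=\max_{v\in V}\min_\pm w_{j-1}(x\pm v),\qquad h(L)=w_L(0).\tag{1.3}$$

Induction shows that each $w_j$ is continuous and

$$q\le w_j\le w_{j+1},\qquad w_j\le q+h(j),\qquad h(i+j)\le h(i)+h(j),\qquad0\le h(j)\le j.\tag{1.4}$$

For real $a>0$ we write $h(a)=h(\lceil a\rceil)$. Logarithms are natural.

Our main result, Theorem 2, applies when $\max_{v\in V}|v|_\infty=1$ and $N\ge3$. Up to factors depending only on $m$, the largest value of $\mathrm{gap}/\Omega$ among problems of type $V$ is

$$\min\Big\{1,\frac{1+h(N)}s\Big\}.$$

Among those with essentially complete recourse it is

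$$\frac{1+h(\min\{N,\log s\})}s.$$

For the Euclidean ball with $m\ge2$, $h(L)$ is of order $\sqrt L$. Section 4 finds the dependence on $m$ in that case and characterizes the sets $V$ for which $h$ is bounded. Section 5 treats the storage problem. The results concern existence, and no efficient algorithm is claimed.

The convex theory of [1] has been extended by Pennanen and Perkkiö [4]. Estimates of nonconvex gaps go back to the Shapley–Folkman lemma [5] and to Aubin and Ekeland [6]; see [7] for recent work. With one scenario and fixed $m$, that method gives the order $1/s$. On a scenario tree it must count $m$ constraints for every scenario. Dentcheva and Römisch [8] compare the gaps of different decompositions of nonconvex stochastic programs. We know of no earlier determination of the gap between SP and SD.

Our tools draw on discrepancy theory. Lemma 1 is a version for functions of Banaszczyk's transformation of convex bodies [9]. Backward induction on trees was used by Kulkarni, Reis and Rothvoss [10] to obtain subgaussian online signs. The Gaussian case of §2 is essentially known, up to constants, from their work and [11], [12]; see also [13] on balancing in convex order. Rounding by successive halving comes from [14] and is used online in [11]. Our lower bounds use the device of guessing the player's moves at random, as in [15] and [10].

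## 2. Nonanticipative rounding

In this section $V$ may be any symmetric subset of $R^d$. A *reference density* for $V$ is a probability density $\rho$ with mean zero, positive exactly on an open convex set $O$, such that

$$\int_{-\infty}^\infty\rho(x+\tau v)\,d\tau\ge5\rho(x)\quad\text{for all }x\in O,\ v\in V.\tag{2.1}$$

Necessarily $0\in O$. A *penalty* is a function $\varphi(\xi,x)\ge0$ that is measurable in $\xi$, finite and convex in $x\in O$, and equal to $+\infty$ off $O$, with

$$\langle\varphi\rangle:=E\int_O\varphi(\xi,x)\rho(x)\,dx<\infty.$$

The *null penalty* vanishes on $O$. We show that rounding can be made to cost no more than an independent disturbance with density $\rho$.

**LEMMA 1.** *For a nonrandom penalty $\varphi$ and $v\in V$, put*

$$T_v\varphi(x)=\inf_{|\tau|\le2}\max\{\varphi(x+(\tau-1)v),\ \varphi(x+(\tau+1)v)\}.$$

*Then $T_v\varphi$ is convex, $T_v\varphi(x)\ge\min_\pm\varphi(x\pm v)$, and $\int_O(T_v\varphi)\rho\le\int_O\varphi\rho$.*

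*Proof.* Partial minimization preserves convexity. The second assertion holds because $[\tau-1,\tau+1]$ contains $1$ or $-1$.

For the third, we may assume $v\ne0$ and, by Fubini's theorem, work on a line parallel to $v$. Thus $v=1$, the function $\varphi$ is finite on an open interval $I$, and by (2.1) the conditional density $p$ on $I$ is at most $1/5$. Write $T=T_1$.

Consider first a nonnegative convex $\varphi$ that is finite on the whole line. If it is monotone, then $T\varphi\le\varphi$. Otherwise, after a translation and the subtraction of a constant, $\varphi(-1)=\varphi(1)=0$. Take subgradients $-a\le0$ at $-1$ and $b\ge0$ at $1$. By reflection we may assume $b\le a$.

Now $T\varphi\le0$ on $[-2,2]$, while $T\varphi(x)\le\varphi(x-1)$ for $x>2$ and $T\varphi(x)\le\varphi(x+1)$ for $x<-2$. Hence $\varphi-T\varphi\ge b\kappa$, where

$$\kappa(x)=\begin{cases}-x-1,&-2\le x<-1,\\ x-1,&-1\le x\le2,\\ 1,&|x|>2.\end{cases}$$

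The function $1-\kappa$ is nonnegative and has integral $5$. So $\int\kappa p\ge0$, which gives the inequality.

In general, choose nonnegative finite convex functions $\varphi_n$ increasing to $\operatorname{cl}\varphi$. By compactness of $[-2,2]$, $T\varphi_n$ increases to $T(\operatorname{cl}\varphi)$. Since $I$ has length at least $5$, for each $x\in I$ some $|\tau|\le1$ puts both points $x+\tau\pm1$ in $I$. Convexity then gives $T(\operatorname{cl}\varphi)=T\varphi$ on $I$. Monotone convergence finishes the proof. ∎

**LEMMA 2.** *Let $\mathcal G_1\subset\dots\subset\mathcal G_n\subset\mathcal F$ be sigma-fields. Suppose the vectors $v_l\in V$ and the penalties $\varphi_l$ are $\mathcal G_l$-measurable. Then there are $\mathcal G_l$-measurable signs $\varepsilon_l$ such that the sums $e_l=\sum_{j\le l}\varepsilon_jv_j$ satisfy*

$$E\sum_l\varphi_l(e_l)\le\sum_l\langle\varphi_l\rangle.$$

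*Proof.* Define on $O$, by backward recursion,

$$\Phi_n=\varphi_n,\qquad\Psi_l=T_{v_l}\Phi_l,\qquad\Phi_{l-1}=\varphi_{l-1}+E\{\Psi_l\mid\mathcal G_{l-1}\},$$

using regular conditional probabilities. Extend these functions by $+\infty$ off $O$.

The infimum defining $\Psi_l$ may be restricted to rational $\tau$, because $O$ is open and $\Phi_l$ is continuous there. This gives measurability. Lemma 1 gives $\langle\Psi_l\rangle\le\langle\Phi_l\rangle$. A nonnegative convex function with finite $\rho$-integral is finite throughout $O$. Thus all these functions are penalties, after modification on null sets, and $\langle\Psi_1\rangle\le\sum_l\langle\varphi_l\rangle$.

Starting from $e_0=0$, choose $\varepsilon_l$ to minimize $\Phi_l(e_{l-1}+\varepsilon_lv_l)$. Then $\Phi_l(e_l)\le\Psi_l(e_{l-1})$. Since $e_{l-1}$ is $\mathcal G_{l-1}$-measurable,

$$E\varphi_{l-1}(e_{l-1})+E\Phi_l(e_l)\le E\Phi_{l-1}(e_{l-1}).$$

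Iteration yields $E\sum_l\varphi_l(e_l)\le E\Psi_1(0)$. By Jensen's inequality, $E\Psi_1(0)\le\langle\Psi_1\rangle$. ∎

**LEMMA 3.** *For each $k$, let $a_k^1,\dots,a_k^{2^J}$ be $\mathcal F_k$-measurable vectors with pairwise differences in $V$ and with average $\bar a_k$. Let $\varphi_k$ be an $\mathcal F_k$-measurable penalty. Then there are $\mathcal F_k$-measurable indices $j_k$ such that*

$$E\sum_k\varphi_k(e_k)\le\sum_k\langle\varphi_k\rangle,\qquad\text{where }e_k=\sum_{l\le k}(a_l^{j_l}-\bar a_l).$$

*Proof.* We halve all the lists $J$ times. When they have length $2^i$, group each list into pairs and keep one member of each pair. The average changes by $2^{-i}$ times a signed sum of the differences within the pairs.

Choose the signs by Lemma 2, taking the pairs in order of stage. Attach $\varphi_k$ to the last pair of stage $k$ and the null penalty to the others. The signed sums $e_k^{(i)}$ through stage $k$ then satisfy the asserted inequality. So does the zero sequence, by Jensen's inequality. Since

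$$e_k=\sum_{i=1}^J2^{-i}e_k^{(i)}+2^{-J}\cdot0,$$

the result follows by convexity. ∎

## 3. Basic results

We return to a problem of type $V$ with margin $s$. A convexified problem supplies prices and lists of candidate decisions. Essentially complete recourse allows a rounded policy to be repaired on the event where it fails. The game (1.3) supplies a reference density that makes this event rare. These steps give Theorem 1, and Theorem 2 shows that the resulting orders are exact.

We use the standard selection facts [16, 14.6, 14.15, 14.16]. A measurable multifunction with nonempty closed values has a measurable selection, and measurability persists under closed constraints given by maps measurable in $\xi$ and continuous in the decision.

**LEMMA 4.** *Let $0<t\le s/2$, $0<\eta\le1$ and $Y=2\Omega/s$. There are $y\in\mathcal Y$ with $\|y\|\le Y$ and policies $u^1,\dots,u^{2^J}$ with the following properties. For each $k$, the vectors $F_k(u_k^j)$ a.s. take at most $m+2$ values and differ pairwise by elements of $V$. The average $z=2^{-J}\sum_jF(u^j)$ satisfies*

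$$-E\{y\cdot z\}\le tY+\eta.\tag{3.1}$$

*In addition, either one of the following can be arranged:*

(a) *all $r_k(u^j_k)$ vanish a.s., and $\sigma\{q(z)>-t+\eta\}\le\eta$;*

(b) *$E\sum_k\max_jr_k(u_k^j)\le\eta$, and $q(z)\le-t+\eta$ a.s.*

*Proof.* Let $\mathcal X$ consist of the sequences $x$ of $\mathcal F_k$-measurable selections $x_k=(c_k,z_k)$ of $\operatorname{conv}S_k$. This set is convex, closed and dominated in $L^1$, hence weakly compact. For now write $c=\sum c_k$ and $z=\sum z_k$, and put

$$\Lambda(x,y)=E\{c+y\cdot(z+t\mathbf 1)\}.$$

Conditioning and measurable selection give $\min_x\Lambda(x,y)=G(y)+t\|y\|$.

Restrict $y$ to the weak* compact set $0\le y\le M\mathbf 1$. A function that is affine and continuous in each variable on a product of compact convex sets has a saddle point [17]. Let $(x^M,y^M)$ be one. Its value is

$$\alpha_M=\min_xE\{c+M|(z+t\mathbf 1)^+|_1\}=G(y^M)+t\|y^M\|.\tag{3.2}$$

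We have $E\min f_0\le\alpha_M\le Ef_0(\tilde u)-(s-t)\|y^M\|$. Hence $\|y^M\|\le Y$, and $\alpha_M$ increases to a finite limit $\alpha$ as $M\to\infty$.

For (a), let $x$ be any minimizer in (3.2). Then $\Lambda(x,y^M)=\alpha_M$. Each component of $y^M$ equals $M$ where the corresponding component of $z$ exceeds $-t$, and vanishes where it is below $-t$. Thus $\sigma\{q(z)>-t\}\le Y/M$ and $-E\{y^M\cdot z\}\le tY$.

For (b), let $x$ satisfy $z\le-t\mathbf 1$ and $Ec\le\alpha$. Any weak cluster point of the $x^M$ does so, because by weak lower semicontinuity every functional in (3.2) is at most $\alpha$ there. For such an $x$,

$$0\le\Lambda(x,y^M)-\alpha_M\le\alpha-\alpha_M,\qquad-E\{y^M\cdot z\}\le tY+\alpha-\alpha_M.$$

In both cases the requirements on $x$ persist if it is replaced by a componentwise smaller element of $\mathcal X$. By the definition of type $V$, Carathéodory's theorem and measurable selection, we may therefore assume

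$$x_k=\sum_{a=1}^{m+2}\lambda_{ka}\,(f_{0k},F_k)(\hat u_{ka}).$$

Here the weights and decisions are $\mathcal F_k$-measurable, and the vectors $F_k(\hat u_{ka})$ differ pairwise by elements of $V$. With $y=y^M$,

$$E\sum_{k,a}\lambda_{ka}r_k(\hat u_{ka})=\Lambda(x,y^M)-\alpha_M.\tag{3.3}$$

Choose $J$ with $N(m+2)(1+Y)2^{-J}\le\eta/2$. Round each weight down to a multiple of $2^{-J}$, and give the remainder to a largest weight. List each $\hat u_{ka}$ with multiplicity $2^J$ times its new weight. This defines the $u_k^j$.

The vector $z$ changes by at most $N(m+2)2^{-J}$ in each component. Only decisions with $\lambda_{ka}\ge2^{-J}$ are listed, so $E\sum_k\max_jr_k(u^j_k)$ is at most $2^J$ times (3.3). All the assertions follow for $M$ large. ∎

**LEMMA 5.** *Suppose SP has essentially complete recourse. Let $\rho$ be a reference density for $V$ with $O=R^m$, let $\theta\ge0$ be a finite convex function, and let $t_0,\mu>0$ satisfy*

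$$\theta\ge1\text{ on }\{q\ge t_0\},\qquad\int\theta\rho\le\frac1s,\qquad\int|x_i|\rho\le\mu\ \text{ for all }i.$$

*Then there are $y\in\mathcal Y$ and a feasible policy $u'$ with*

$$Ef_0(u')-G(y)\le\Omega(2t_0+2\mu+5)/s.$$

*If $s\ge2t_0+2$, they can be chosen so that (1.2) also holds with probability at least $1-(2\mu+3)/s$.*

*Proof.* If $\Omega=0$ or $s<2t_0+2$, use $\tilde u$ and $y=0$. Otherwise apply Lemma 4(a) with $t=t_0+1$. Take $\eta$ so small that $\eta+E\{(\omega+\Omega)1_C\}\le\Omega/s$ whenever $\sigma(C)\le\eta$.

Apply Lemma 3 to the vectors $F_k(u_k^j)$, with null penalties for $k<N$ and

$$\varphi_N(x)=|y\cdot x|+(\omega+\Omega)\theta(x).$$

We obtain a policy $u$ satisfying (1.2) a.s., with $F(u)=z+e$ and $E\varphi_N(e)\le(2\mu+2)\Omega/s$. On the event $A=\{u\notin D\}$, either $q(z)>-t+\eta$ or $\theta(e)\ge1$. Therefore

$$\eta+E|y\cdot e|+E\{(\omega+\Omega)1_A\}\le(2\mu+3)\Omega/s.\tag{3.4}$$

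We now repair $u$. Suppose $(u'_1,\dots,u'_{k-1})\in D^{k-1}$ has been chosen nonanticipatively. The set

$$\{a:(u'_1,\dots,u'_{k-1},a)\in D^k\}$$

is a.s. nonempty and compact. It is $\mathcal F_k$-measurable by essentially complete recourse. Let $u'_k$ be a measurable selection of its points nearest to $u_k$.

The resulting policy $u'$ is feasible and equals $u$ outside $A$. By (1.1) and (3.1),

$$Ef_0(u')-G(y)\le tY+\eta+E|y\cdot e|+E\{\omega1_A\}.$$

Both assertions now follow from (3.4). ∎

**LEMMA 6.** *For each integer $L\ge1$ there are a reference density $\rho$ for $V$, with $O=R^m$, and a finite convex $\theta\ge0$ such that*

$$\int|x|_\infty\rho\le48m,\qquad\int\theta\rho\le2^m\exp(-L/2),$$

*and $\theta\ge1$ wherever $q\ge t_L:=24(h(L)+m+1)$.*

*Proof.* Put $H=h(L)+1$ and

$$W(x)=\min_{1\le j\le L}\{w_j(x)+(L-j)H/L\}.$$

By (1.4), $q\le W\le q+H$. Moreover, for $v\in V$,

$$\min_\pm W(x\pm v)\le W(x)+H/L.$$

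This follows from (1.3) if the minimum defining $W(x)$ occurs at some $j\ge2$. If it occurs at $j=1$, one sign gives $q(x\pm v)\le w_1(x)$, and then $W(x\pm v)\le w_1(x)+H=W(x)+H/L$.

Consequently $Q_0(x)=(L/H)(W(x)-H)^++|x|_\infty$ satisfies

$$\min_\pm Q_0(x\pm v)\le Q_0(x)+2.\tag{3.5}$$

Let $Q$ be the convex hull of $Q_0$. It is finite, and

$$Q(0)=0,\qquad Q(x)\ge|x|_\infty,\qquad Q(x)\ge L(q(x)/H-1).\tag{3.6}$$

Fix $x$, $v\in V$ and $\eta>0$. Write $x$ as a convex combination $\sum\lambda_ax_a$ with $\sum\lambda_aQ_0(x_a)\le Q(x)+\eta$. Choose a sign for each $x_a$ by (3.5), and let $p$ be the total weight of the plus signs. Moving only the points of one sign shows that

$$Q(x+\tau v)\le Q(x)+\eta+2|\tau|$$

for $\tau=p$ and $\tau=p-1$. By convexity this holds on all of $[p-1,p]$. Integrating and letting $\eta\to0$, we get

$$\int\exp(-Q(x+\tau v))\,d\tau\ge\exp(-Q(x))\int_0^1\exp(-2\tau)\,d\tau\ge\frac5{12}\exp(-Q(x)).\tag{3.7}$$

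Let $Z$ have density proportional to $\exp(-Q)$. Since $Q(x/2)\le Q(x)/2$, a change of variables gives $E\exp(Q(Z)/2)\le2^m$. By Jensen's inequality, $E|Z|_\infty\le EQ(Z)\le2m$.

Let $\rho$ be the density of $12(Z-EZ)$. It satisfies (2.1) by (3.7). Put

$$\theta(x)=\exp\big[\tfrac12\big(Q(x/12+EZ)-L\big)\big].$$

The two integral bounds follow at once. If $q(x)\ge24(H+m)$, then $q(x/12+EZ)\ge2H$, and (3.6) gives $\theta(x)\ge1$. ∎

**THEOREM 1.** *Every problem of type $V$ with margin $s\ge2$ satisfies*

$$\mathrm{gap}\le300\,\Omega\,\frac{m+h(mN)}s.\tag{3.8}$$

*If it has essentially complete recourse, there are $y\in\mathcal Y$ and a feasible policy $u$ with*

$$\mathrm{gap}\le Ef_0(u)-G(y)\le300\,\Omega\,\frac{m+h(\log s)}s.\tag{3.9}$$

*If moreover $s\ge200(m+h(\log s))$, they can be chosen so that the pricing rule (1.2) holds at all stages simultaneously with probability at least $1-100m/s$.*

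*Proof.* For the last two assertions, take $L=2m+2\lceil\log s\rceil$ in Lemma 6. Then $\int\theta\rho\le1/s$, and (1.4) gives $t_L\le96(m+h(\log s))$. Apply Lemma 5 with $t_0=t_L$ and $\mu=48m$.

For (3.8), put $n=mN$ and $L=2m+4n$, and take $\rho,\theta$ from Lemma 6. Let

$$t=t_L+h(n)+2\le97h(n)+98m.$$

If $t>s/2$, the bound $\mathrm{gap}\le\Omega$ suffices. Otherwise take $y$ and the lists from Lemma 4(b).

We halve the lists as in Lemma 3, pairing equal vectors as far as possible. At most $\lfloor(m+2)/2\rfloor\le m$ pairs per stage then have a nonzero difference. After padding with zeros, each halving requires signs for just $n$ vectors of $V$. Let $\mathcal G_l$ be the sigma-field of the stage containing the $l$th vector.

Choose provisional signs by Lemma 2, with the penalties $2nE\{|y|_1\mid\mathcal G_l\}\theta(x)$ and with $|y|_1|x|_\infty$ added to the last one. Follow these signs until the first $l$, if any, at which $q(e_l)\ge t_L$. From then on, play optimally in the game (1.3). This is nonanticipative, and by (1.4) the final sum $e'$ satisfies

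$$q(e')\le t_L+1+h(n)=t-1.$$

Also $|e'-e_n|_\infty\le2n\sum_l\theta(e_l)$. Lemmas 2 and 6 therefore give

$$E|y\cdot e'|\le\|y\|\big(48m+2n^22^m\exp(-L/2)\big)\le49mY.$$

The total error $e$ of all the halvings is a convex combination of such sums and zero, so it obeys the same two bounds. The resulting policy is feasible, since $q(z+e)\le-t+\eta+t-1\le0$. By (1.1) and (3.1),

$$\mathrm{gap}\le2\eta+(t+49m)Y.$$

Letting $\eta\to0$ proves (3.8). ∎

Let $\Gamma(V,N,s)$ be the supremum of $\mathrm{gap}/\Omega$ over all problems of type $V$ with at most $N$ stages, margin $s$ and $\Omega>0$. Let $\Gamma^*(V,N,s)$ be the supremum over those that also have essentially complete recourse.

**THEOREM 2.** *Suppose $\max_{v\in V}|v|_\infty=1$, $N\ge3$ and $s\ge2$. Put*

$$\gamma=\min\Big\{1,\frac{1+h(N)}s\Big\},\qquad\gamma^*=\frac{1+h(\min\{N,\log s\})}s.$$

*Then*

$$\gamma/41\le\Gamma\le300m\gamma,\qquad\gamma^*/41\le\Gamma^*\le300m\gamma^*.$$

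*The lower bounds hold already for mixed-integer linear problems with finitely many scenarios.*

*Proof.* The upper bounds follow from Theorem 1, (1.4) and $\Gamma\le1$.

For the lower bounds, consider first a deterministic problem. Take $v\in V$ with $q(v)=1$. The first decision $a\in[0,s]$ costs $a/s$ and contributes $-a\mathbf 1$ to $F$. The second decision $b\in\{0,1\}$ costs $-b/(2s)$ and contributes $bv-\frac12\mathbf 1$.

The optimal cost is $0$. The equal mixture of $(0,0)$ and $(0,1)$ satisfies the constraints, so $G\le-1/(4s)$. As $\Omega\le5/4$,

$$\Gamma\ge\Gamma^*\ge1/(5s).\tag{3.10}$$

Next let $1\le L\le N-2$ and $H=h(L)$. An optimal strategy of the opponent provides vectors $v_l(\varepsilon_1,\dots,\varepsilon_{l-1})\in V$ such that

$$q\Big(\sum_{l=1}^L\varepsilon_lv_l(\varepsilon_1,\dots,\varepsilon_{l-1})\Big)\ge H\quad\text{for all }\varepsilon\in\{-1,1\}^L.$$

Let $\xi_1,\dots,\xi_L$ be independent fair signs, and let $\bar b\in\{0,1\}$. Define a problem with $L+2$ stages as follows.

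1. With no information, choose a reserve $a\in[0,s+H/2]$. It costs $a/(s+H/2)$ and contributes $-a\mathbf 1$.
2. For $l=1,\dots,L$, having observed $\xi_1,\dots,\xi_{l-1}$, choose a sign $\varepsilon_l$. It costs nothing and contributes $\frac12\varepsilon_lv_l(\xi_1,\dots,\xi_{l-1})$.
3. With full information, choose an emergency supply $b\in[0,\bar b]$. It costs $b$ and contributes $-\frac12Lb\mathbf 1$.

The problem is of type $V$, and $\Omega=1+\bar b$. The full reserve together with optimal play of the game gives margin $s$. Averaging the two policies with $a=b=0$ and constant signs shows that $G\le0$.

For any policy there is a scenario, of probability $2^{-L}$, in which $\xi_l=\varepsilon_l$ for all $l$. Feasibility in that scenario requires

$$a+Lb/2\ge H/2.\tag{3.11}$$

Take $\bar b=0$ and $L=N-2$. Then the gap is at least $H/(2s+H)$. Since $h(N)\le3H$, we get $\Gamma\ge\frac19\min\{1,h(N)/s\}$. With (3.10) this gives $\gamma\le14\Gamma$.

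Now take $\bar b=1$ and $L=\min\{N-2,\lceil\frac12\log s\rceil\}$. The choice $b=1$ makes every sequence of earlier decisions feasible, so recourse is essentially complete. Also $L2^L\le2s$, and hence $H\le s$.

By (3.11), either $a\ge H/4$, or $b\ge H/(2L)$ with probability at least $2^{-L}$. In either case the expected cost is at least $H/(6s)$. Thus

$$\Gamma^*\ge\frac H{12s}\ge\frac{h(\min\{N,\log s\})}{36s}.$$

With (3.10) this gives $\gamma^*\le41\Gamma^*$. ∎

## 4. Special structures

Theorem 2 reduces the study of the gap, for fixed $m$, to the growth of $h$. We now make this explicit in two situations.

**A. Nonconvexity bounded in Euclidean norm.** For an integer $K\ge1$, let

$$V_K=\{0\}\cup\{\pm(\tau,\tau-1):\tau=0,\tfrac1{2K},\tfrac2{2K},\dots,1\}\subset R^2.$$

These vectors arise when a task can be performed with $\tau$ units of one resource or $1-\tau$ units of another. For this set,

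$$h(K^2)\ge K/4.\tag{4.1}$$

To see this, let $a=x_1-x_2$, where $x$ is the running sum. While $|a|<K$, the opponent uses $\tau=(K-a)/(2K)$. Afterwards the opponent plays $0$. Each nonzero move changes $a$ by $\pm1$, and after $j$ such moves $x_1+x_2=(j-a^2)/(2K)$, whatever the signs. Hence

$$q(x)=\tfrac12\Big(|a|-\frac{a^2}{2K}+\frac j{2K}\Big).$$

This is at least $K/4$ when $|a|=K$ or $j=K^2$, which proves (4.1).

For the unit Euclidean ball, the player can always choose a sign with $|x\pm v|_2^2\le|x|_2^2+1$. Together with (4.1) this gives

$$\sqrt L/8\le h(L)\le\sqrt L\qquad(m\ge2).\tag{4.2}$$

**THEOREM 3.** *Let $V$ be the unit Euclidean ball of $R^m$, with $m\ge2$ and $s\ge2$. For $N\ge3$, $\Gamma$ is within absolute constant factors of $\min\{1,\sqrt N/s\}$. Furthermore,*

$$\sup_N\Gamma^*\le\frac{6\sqrt{\log(ms)}+9}s,\tag{4.3}$$

*and for $s\ge\log m$ this bound is sharp up to an absolute constant factor.*

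*Proof.* The lower bound for $\Gamma$ follows from Theorem 2 and (4.2). For the upper bound we may assume $t=\sqrt N+1\le s/2$, and we apply Lemma 4(b). At each stage, select a listed vector whose deviation from the average has nonpositive inner product with the accumulated error. Then $|e|_2\le\sqrt N$, so the policy is feasible. By (1.1), the gap is at most $2\eta+(t+\sqrt N)Y$, and we let $\eta\to0$.

For (4.3), let $\rho$ be the centered normal density with covariance $4I$. It satisfies (2.1), because $2\sqrt{2\pi}>5$. Put

$$t_0=\sqrt{8\log(ms)},\qquad\theta(x)=\sum_i\exp\big(t_0(x_i-t_0)/4\big).$$

Then $\int\theta\rho=m\exp(-t_0^2/8)=1/s$, and Lemma 5 applies with $\mu=2$.

For sharpness, Theorem 2 and (4.2) already give a lower bound of order $\sqrt{\log s}/s$. It remains to obtain $\sqrt{\log m}/s$.

Put $p=\lfloor m/2\rfloor$ and $L=\lfloor\log_2m\rfloor$, and let $H$ be the value of $L$ rounds for the unit disc. In the example of Theorem 2 with $\bar b=1$, replace step 2 by $p$ successive copies of the planar game. The copies use independent observations and disjoint pairs of coordinates. The margin, the recourse property and the bound $G\le0$ are unchanged.

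Given the past, the observations in each copy match the decisions with probability $2^{-L}$. Thus (3.11) is required on an event of probability at least $1-\exp(-p2^{-L})>1/4$. Every feasible policy therefore has expected cost at least

$$\min\Big\{\frac H{4s+2H},\frac H{8L}\Big\}\ge\frac H{12s},$$

where we used $H\le L\le\frac32s$. Since $\Omega=2$ and $H\ge\sqrt L/8$, the proof is complete. ∎

**B. When the deterministic order survives.** The quantity

$$b(v)=\big(\min\{q(v),q(-v)\}\big)^+$$

is positive exactly when $v$ has components of both signs, that is, when it substitutes one resource for another. Let $\beta(V)$ be the supremum of $\sum b(v)$ over finite families of pairwise nonparallel vectors in $V$.

**THEOREM 4.** *Suppose $\max_{v\in V}|v|_\infty=1$. The following are equivalent:*

(a) *$s\,\Gamma(V,N,s)$ is bounded over all $N$ and $s\ge2$;*

(b) *$s\,\Gamma^*(V,N,s)$ is bounded over all $N$ and $s\ge2$;*

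(c) *$\beta(V)<\infty$.*

*Proof.* By Theorem 2, each of (a) and (b) is equivalent to $H:=\sup_Lh(L)<\infty$.

Assume (c). On each line through the origin that meets $V\setminus\{0\}$, take a longest vector $v\in V$, oriented so that $q(v)\le q(-v)$. The player can keep the signed sum of the moves on that line within the segment $[0,2v]$. Hence $H\le2\beta(V)$.

Conversely, suppose $H<\infty$. As in [3], we use a set that the player need never leave, namely

$$C=\{x:w_j(x)\le H\text{ for all }j\}.$$

It contains $0$, and $q\le H$ on it. By (1.3) and the monotonicity of the $w_j$, if $x\in C$ and $v\in V$, then $x+v$ or $x-v$ lies in $C$.

For probability vectors $p_0,p_1\in R^m$, consider the convex function

$$S(\tau)=\sup_{x\in C}\big((1-\tau)p_0+\tau p_1\big)\cdot x,\qquad0\le\tau\le1.$$

Its values lie in $[0,H]$. Suppose $p_0\cdot v$ and $p_1\cdot v$ have opposite signs. Let $\tau_v\in(0,1)$ be the point where $(1-\tau)p_0+\tau p_1$ is orthogonal to $v$.

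Take a maximizing sequence for $S(\tau_v)$. Adding $v$ or $-v$ to each term, so as to stay in $C$, gives another maximizing sequence. The slopes of the corresponding affine minorants of $S$ are bounded and cluster at subgradients of $S$ at $\tau_v$. So the slope of $S$ jumps at $\tau_v$ by at least $|(p_1-p_0)\cdot v|$.

Fix a finite family of pairwise nonparallel vectors in $V$. For a dense set of pairs $(p_0,p_1)$, all the determinants $(p_0\cdot v)(p_1\cdot v')-(p_1\cdot v)(p_0\cdot v')$ with $v\ne v'$ are nonzero. The points $\tau_v$ are then distinct. A jump of size $\delta$ at $\tau$ contributes $\delta\min\{\tau,1-\tau\}$ to $S(0)+S(1)-2S(\frac12)$, which is at most $2H$. Therefore

$$\sum_{v:\,(p_0\cdot v)(p_1\cdot v)<0}\min\{|p_0\cdot v|,|p_1\cdot v|\}\le2H.$$

Let $p_0$ and $p_1$ tend to two different coordinate vectors, and sum over the $m(m-1)/2$ pairs. This gives $\beta(V)\le m(m-1)H$. ∎

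Condition (c) holds when $m=1$, when $V$ has finitely many directions, and when no vector of $V$ has components of both signs.

*Remark.* Every exponent between $0$ and $1/2$ occurs. For $0<\alpha<1$, take $V=\bigcup_{i\ge0}2^{-\alpha i}V_{2^i}$. By (4.1), $h(4^j)\ge2^{(1-\alpha)j}/4$. In the other direction, the player can handle the sets with $i<j$ line by line, as in Theorem 4, and the others by the Euclidean rule. This gives

$$h(4^j)\le2\sum_{i<j}(2^{i+1}+1)2^{-\alpha i}+2^{(1-\alpha)j}.$$

Hence $\sup_N\Gamma^*$ is of order $(\log s)^{(1-\alpha)/2}/s$, with constants depending on $\alpha$.

## 5. A discrete time storage problem

A state constraint at every stage makes the number of constraints grow with $N$. For accept-or-reject decisions this need not affect the estimate, because the reference density can be confined to an orthant.

There are $m$ resources, each with initial stock at least $B>0$. At stage $k$ an inflow $b_k\in R^m_+$ arrives, together with a request for a bundle $a_k\in R^m_+$ at revenue $c_k\ge0$. These data are bounded and $\mathcal F_k$-measurable, with arbitrary joint distribution, and $|a_k|_1\le\Delta$. The stocks must satisfy

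$$x_k=x_{k-1}+b_k-u_ka_k\ge0\quad\text{a.s.},\qquad k=1,\dots,N.\tag{5.1}$$

Let $\mathcal R$ be the supremum of $E\sum c_ku_k$ over nonanticipative $u_k\in\{0,1\}$ satisfying (5.1). Let $\bar{\mathcal R}$ be the corresponding supremum with $u_k\in[0,1]$.

Without inflows this is network revenue management with general dependence. Martingale prices for a divisible model are studied in [18], and algorithms and rounding for the linear relaxation in [19]. The bound below depends on the columns only through their $\ell_1$ norms, as in the deterministic rounding theorem of Beck and Fiala [20].

**THEOREM 5.** *In the storage problem, for every $m$ and $N$,*

$$\mathcal R\ge(1-5\Delta/B)\,\bar{\mathcal R}.$$

*Proof.* We may assume $5\Delta<B$. Choose $t$ with $5\Delta<t<B$, and then $\kappa>0$ with $\Delta+\kappa c_k\le t/5$ for all $k$.

Work in $R^{1+m}$, with coordinates $z_0,\dots,z_m$. Let $V$ consist of the vectors $\pm v$ with $v\ge0$ and $|v|_1\le t/5$. Put

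$$\rho(z)=\prod_{i=0}^m\frac1t\exp\Big(\frac{z_i}t-1\Big)\quad\text{on }O=\{z:z_i<t\text{ for all }i\}.$$

This density has mean zero. For $z\in O$ and nonzero $v\ge0$ in $V$,

$$\int_{-\infty}^0\rho(z+\tau v)\,d\tau=\frac t{|v|_1}\rho(z)\ge5\rho(z).$$

So $\rho$ is a reference density.

Let $\bar u$ be a feasible fractional policy. Obtain $\hat u_k$ by rounding $(1-t/B)\bar u_k$ down to a multiple of $2^{-J}$. Under $\hat u$, every stock remains at least $t$.

At stage $k$, form a list of length $2^J$ containing $2^J\hat u_k$ copies of $(\kappa c_k,a_k)$, which stand for acceptance, and zeros otherwise. Apply Lemma 3 with null penalties for $k<N$ and with $\varphi_N(z)=t-z_0$ on $O$. Here $\langle\varphi_N\rangle=t$.

The total expected penalty is finite, so all the errors $e_k$ lie in $O$ a.s. The selected policy therefore satisfies (5.1). The inequality $E\varphi_N(e_N)\le t$ says that its expected revenue is at least that of $\hat u$. Let $J\to\infty$, take the supremum over $\bar u$, and let $t\downarrow5\Delta$. ∎

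The order $\Delta/B$ cannot be improved. With one resource, no inflow, $B=(n+\frac12)\Delta$ and $n+1$ identical requests of size $\Delta$, the relative loss is $\Delta/(2B)$.
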